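# Leave-One-Out Empirical Bayes Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-powered empirical Bayes shrinks each of $n$ noisy measurements towards a black-box prediction. Its guarantees rest on withholding a whole fold of data from the black box. We ask whether it is enough to withhold one observation, without any stability assumption. Estimating the prior variance from the pooled leave-one-out residuals can be 35% worse than not shrinking at all, and the best possible estimate of that variance still leaves a worst-case regret of $n^{-1/2+o(1)}$. We show that adding a gradient term to the shrinkage rule removes this obstruction. For Gaussian noise and every bounded black box, the resulting estimator strictly dominates the unbiased one, and for bounded means its regret has the optimal order $1/n$.

## 1 Introduction

A census bureau estimating incomes in many districts, a firm reviewing its past experiments and a microscopist denoising an image share a problem. Each unit has its own noisy measurement, and it also has a prediction that can be built from the other units. The analyst must decide how far to move the first towards the second.

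Suppose, for example, that district $i$ has mean income $\mu_i$, survey estimate $Z_i$ and covariates $X_i$. Extending Fay and Herriot (1979), Ignatiadis and Wager (2019) work with the model

$$\mu_i\mid X_i\sim\mathcal N(m(X_i),A),\qquad Z_i\mid\mu_i,X_i\sim\mathcal N(\mu_i,\sigma^2),\tag{1}$$

whose Bayes rule is $Z_i-\lambda(Z_i-m(X_i))$ with $\lambda=\sigma^2/(\sigma^2+A)$. Their cross-fitted estimator, EBCF, fits $m$ by a black box outside each fold and estimates $A$ from the residuals inside it. Even if the prior is wrong, EBCF dominates $Z$ and nearly matches the best choice of $\lambda$.

The folds have a cost. With $K$ folds, the black box loses a fraction $1/K$ of its data, while estimating $A$ separately in each fold adds order $K/n$ to the risk. One would like to predict each district from all $n-1$ others, and to learn the amount of shrinkage from all $n$ residuals. But then $Z_i$ affects its own shrinkage through $n-1$ fits about which we know nothing. Can the guarantees of EBCF survive this?

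Our main result is that they can. Let $R$ be the mean squared error of the leave-one-out predictions for the $\mu_i$. For any bounded black box, however discontinuous, we construct an estimator that strictly dominates $Z$ and, for bounded means, satisfies

$$\frac1n\sum_{i=1}^n\mathbb E(\hat\mu_i-\mu_i)^2\le\frac{\sigma^2R}{\sigma^2+R}+\frac{2(\sigma^2+R)}{n}+O(n^{-3/2}).\tag{2}$$

The corresponding bound for EBCF (Ignatiadis and Wager, 2019, Corollary 8) uses the error of a half-sample fit and has remainder $O(n^{-1/2})$, although it also allows non-Gaussian noise.

Our estimator does not come from plugging an estimate of $A$ into the Bayes rule, and we prove that it cannot. The optimal remainder for such rules is $n^{-1/2+o(1)}$. The missing ingredient is a gradient correction, which for a fixed shrinkage target is the "$-2$" in the constant $n-2$ of James and Stein (1961).

Shrinkage towards a fixed or independent target is well understood (Efron and Morris, 1973; Green and Strawderman, 1991; Li and Ignatiadis, 2025), as is shrinkage towards a linear smoother (Stein, 1981; Li and Hwang, 1984). Results for nonlinear fits to the same data use additional structure. Ghosh et al. (2025) obtain fast rates by minimizing Stein's unbiased risk estimate over classes of controlled complexity. Bellec and Zhang (2021) and Barnhard (2026) choose among nonlinear rules under Lipschitz or related regularity conditions.

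Leave-one-out methods, in turn, are usually analyzed through stability (Kearns and Ron, 1999; Bousquet and Elisseeff, 2002). Batson and Royer (2019) propose mixing a leave-one-out image denoiser with its noisy input, which is the benchmark in (2). Closest in spirit is the jackknife+ of Barber et al. (2021), which modifies leave-one-out prediction intervals so that stability is no longer needed. To our knowledge, no such result was available for shrinkage estimation.

## 2 Minimax rates for leave-one-out shrinkage

We condition on the covariates, the means and any random seed of the learner, and rescale so that $\sigma=1$. Thus $Z=\mu+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$.

A measurable $f:\mathbb R^n\to\mathbb R^n$ is a *leave-one-out map* if $f_i(z)$ does not depend on $z_i$. It is *bounded by $M$* if $\|f(z)\|^2\le nM^2$ for all $z$. Leave-one-out or $K$-fold predictions clipped to $[-M,M]$ are examples. Conversely, when the $X_i$ are distinct, every leave-one-out map comes from some learner. Write

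$$r(z)=z-f(z),\qquad Q(z)=\|r(z)\|^2,\qquad R=\tfrac1n\mathbb E\|f(Z)-\mu\|^2.$$

Since $f_i(Z)$ is independent of $\varepsilon_i$, we have $\mathbb E[\varepsilon\cdot r]=n$ and $\mathbb EQ=n(1+R)$. The best rule $Z-\lambda r$ with constant $\lambda$ therefore has total risk $n-n^2/\mathbb EQ=nR/(1+R)$. We define the regret as

$$L(\hat\mu;f,\mu)=\frac1n\mathbb E\|\hat\mu-\mu\|^2-\frac R{1+R}.$$

A *plug-in rule* has the form $Z-\lambda(Z)r(Z)$, where $\lambda$ is any real-valued function and may depend on all of $f$. The direct analogue of EBCF takes $\hat A=(Q/n-1)_+$, that is, $\lambda=\min(1,n/Q)$. It fails on a parity learner, a standard counterexample for cross-validation (Kearns and Ron, 1999).

**Proposition 1.** *Let $\mu=0$ and $f_i(z)=2\prod_{j\ne i}\operatorname{sign}(z_j)$. The plug-in rule with $\lambda=\min(1,n/Q)$ satisfies*
$$\frac1n\mathbb E\|\hat\mu-\mu\|^2\longrightarrow\frac{20}{25-32/\pi}\approx1.35 .$$

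Here $Z$ has risk $1$ and the benchmark is $4/5$. To see what better rules can do, let

$$\mathfrak R_n=\sup_f\ \inf_{\hat\mu}\ \sup_{\|\mu\|^2\le2n}L(\hat\mu;f,\mu),$$

where $f$ ranges over leave-one-out maps bounded by $\sqrt2$. Define $\mathfrak R_n^{\rm plug}$ in the same way, with the infimum restricted to plug-in rules.

**Theorem 2.** *As $n\to\infty$,*
$$\mathfrak R_n\asymp n^{-1},\qquad \mathfrak R_n^{\rm plug}=n^{-1/2+o(1)}.$$

**Lower bound.** We reduce the bound for plug-in rules to finding a hidden bit whose posterior mean is very sensitive to the data.

**Lemma 3.** *Let $\sqrt n\le N\le n/50$. Let $(b,\theta)$ be random, with $b$ uniform on $\{\pm1\}$ and $\theta\in[-1,1]^N$. Let $Y\mid b,\theta\sim\mathcal N(\theta,I_N)$ and $u(y)=\mathbb E[b\mid Y=y]$. Let $h$ be a leave-one-out map on $\mathbb R^N$ with $\|h\|^2\le N$, and put $\Gamma=\mathbb E[h(Y)\cdot\nabla u(Y)]$. Then, for universal constants $c,C>0$,*
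$$\mathfrak R_n^{\rm plug}\ge c\,\Gamma^2/n^2-C/n.$$

**Lemma 4.** *Fix $k\ge2$. For all large integers $d$, there are $(b,\theta)$ and $h$ as above, in dimension $N\asymp d^{2-2^{1-k}}$, with $\Gamma\gtrsim N/(\sqrt d\log^kd)$. The constants depend only on $k$.*

The construction concatenates wiretap codes (Forney, 1966; Wyner, 1975), each operating at its decoding threshold. It makes $\mathbb E\|\nabla u\|$ nearly $N^{1/4}$, the order that also appears for the Gaussian perimeter of convex sets (Nazarov, 2003).

**Upper bound.** Let $V$ be a smooth substitute for $Q$. For the plug-in rule with $\lambda=n/V$, Stein's risk formula contains the term $2n\,r\cdot\nabla V/V^2$. It measures how the shrinkage factor responds to noise in the direction of shrinkage, and an unstable black box can make it large. We cancel it by using

$$\hat\mu^V=Z-\frac{n\,r(Z)-\nabla V(Z)}{V(Z)}.\tag{3}$$

If $f$ is constant and $V=Q$, then $\nabla V=2r$ and (3) is the James–Stein estimator.

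Call $V$ *regular* if it is bounded below by a positive constant, lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$ (and so is $C^1$), and $V$, $\nabla V$ and $\Delta V$ grow at most polynomially.

**Lemma 5.** *For every bounded leave-one-out map and every regular $V$,*
$$\mathbb E\|\hat\mu^V-\mu\|^2=n+\mathbb E\left[\frac{n^2Q}{V^2}-\frac{2n^2}V+\frac{2\Delta V}V-\frac{\|\nabla V\|^2}{V^2}\right].\tag{4}$$

The last two terms are those of Stein's (1981) formula for $Z+\nabla\log V$. What matters is that the direction of $r$ has disappeared. The black box enters only through the scalar $Q$, and it remains to smooth that scalar well.

## 3 Feasible estimation via smoothed residuals

Fix a bandwidth $\delta>0$, and let $\xi\sim\mathcal N(0,I_n)$ and $\tau\sim\mathrm{Exp}(1)$ be independent. We rerun the leave-one-out fits on perturbed responses and average the residual sum of squares:

$$V_\delta(z)=\frac1n+\mathbb E\,Q(z+\sqrt{2\delta\tau}\,\xi),\qquad
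\nabla V_\delta(z)=\mathbb E\left[Q(z+\sqrt{2\delta\tau}\,\xi)\frac{\xi}{\sqrt{2\delta\tau}}\right].\tag{5}$$

The residual $r(Z)$ in (3) is still computed from the unperturbed data. The smoothing kernel has Fourier transform $(1+\delta\|\omega\|^2)^{-1}$. Hence, with $Q_+=Q+1/n$,

$$V_\delta-\delta\Delta V_\delta=Q_+.\tag{6}$$

**Theorem 6.** *Fix $M$, and let $n^{-3/4}\le\delta\le(\sqrt n\log n)^{-1}$. Uniformly over leave-one-out maps bounded by $M$ and over $\|\mu\|^2\le nM^2$,*
$$L(\hat\mu^{V_\delta};f,\mu)\le\frac{2(1+R)+o(1)}n,\qquad
L\Big(Z-\frac{n\,r}{V_\delta};f,\mu\Big)\le\frac1{2\delta n}+O\Big(\frac1n\Big).$$

Both averages in (5) can be computed by Monte Carlo. If $\tau$ is drawn from $\mathrm{Gamma}(1/2,1)$ and given weight $\sqrt{\pi\tau}$, both integrands have moments polynomial in $n$. Since $V_\delta$ and its estimate are at least $1/n$, polynomially many calls to the black box preserve the bounds.

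## 4 Robustness to arbitrary means

Theorem 6 improves on $Z$ for bounded means and large $n$. To obtain domination at every $\mu$, we let the bandwidth in (6) vary with the solution, as $\delta=2V/n^2$. This gives the equation

$$\Delta V=\frac{n^2}2\Big(1-\frac{Q_+}V\Big),\tag{7}$$

which has no tuning parameter and does not involve $M$.

**Theorem 7 (James–Stein property).** *Let $n\ge32$ and let $f$ be a leave-one-out map bounded by any $M<\infty$. Among regular solutions of (7) with $V\ge1/n$ there is a smallest one. Let $\hat\mu^{\rm LOO}$ be the estimator (3) built from it. Then, for every $\mu\in\mathbb R^n$,*
$$\mathbb E\|\hat\mu^{\rm LOO}-\mu\|^2\le n-\mathbb E\frac{n^2}{V(Z)}<n.$$

**Theorem 8.** *In the same setting, let $B=1+M^2+\|\mu\|^2/n$. For a universal constant $C$,*
$$L(\hat\mu^{\rm LOO};f,\mu)\le\frac{2(1+R)}n+\frac{CB^6}{n^{3/2}}.$$

This proves (2). At $R=0$ the leading term is $2/n$, the risk of the James–Stein estimator at its own target. Averaging over the units gives an empirical Bayes guarantee.

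**Corollary 9.** *Let $(X_i,\mu_i,Z_i)$ be i.i.d., with $Z_i\mid X_i,\mu_i\sim\mathcal N(\mu_i,1)$ and $\mathbb E\mu_i^{12}<\infty$. Let $f$ consist of the leave-one-out predictions of any learner with $|\hat m|\le M$. Let $\bar R=\mathbb E(\hat m_{n-1}(X_n)-\mu_n)^2$, where $\hat m_{n-1}$ is fitted to the first $n-1$ units. Then*
$$\frac1n\mathbb E\|\hat\mu^{\rm LOO}-\mu\|^2\le\frac{\bar R}{1+\bar R}+\frac{2(1+\bar R)}n+O(n^{-3/2}).$$
*If (1) also holds, the excess over the Bayes risk is at most*
$$\frac{\mathbb E(\hat m_{n-1}(X_n)-m(X_n))^2}{(1+A)^2}+O(1/n).$$

The first term of the last bound is the regret that Ignatiadis and Wager (2019) obtain for a future unit when $A$ is known. We obtain it for the observed units, with $A$ unknown and only one training point lost.

## 5 Discussion

Withholding one observation at a time is enough for both the James–Stein property and a parametric tuning cost. No stability is needed, but the estimator must be allowed to leave the line joining the data to the predictions. Since $K$-fold predictions are leave-one-out maps, the remainder in (2) also holds for every $K$.

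The results have limits. They use Gaussian noise of known, common variance and, unlike the domination theorem for EBCF, bounded predictions. Exact domination is proved for the solution of (7), whereas polynomial-time computation is shown for (5). We have not studied either version numerically. It is also open whether several black boxes can be stacked at cost $O(1/n)$, because the cancellation in Lemma 5 handles only one scale factor.

## Appendix A. Proofs for Section 2

Throughout the appendices, $W=\|\varepsilon\|^2-n$ and $v=\mathbb EQ_+=n(1+R)+1/n$. Thus $\mathbb EW=0$, $\mathbb EW^2=2n$ and $n^2/v\ge n/(1+R)-1/n$. If $\phi\in W^{2,p}_{\rm loc}$ and $\phi,\nabla\phi,\Delta\phi$ have polynomial growth, Gaussian integration by parts gives

$$\mathbb E\Delta\phi(Z)=\mathbb E[\varepsilon\cdot\nabla\phi(Z)]=\mathbb E[W\phi(Z)].\tag{8}$$

### A.1 Proof of Proposition 1

Let $\chi=\prod_j\operatorname{sign}(Z_j)$, a uniform sign independent of the $|Z_j|$, and let $\kappa=2\sqrt{2/\pi}$. Then $f_i=2\chi\operatorname{sign}(Z_i)$. Given $\chi$, the law of large numbers yields $Z\cdot r/n\to1-\chi\kappa$ and $Q/n\to5-2\chi\kappa>1$. The average loss therefore tends to

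$$1+\frac{1-2(1-\chi\kappa)}{5-2\chi\kappa}=\frac4{5-2\chi\kappa}.$$

It is at most $\|Z\|^2/n+4$, so it is uniformly integrable. Averaging over $\chi$ gives $20/(25-4\kappa^2)$. ∎

### A.2 Proof of Lemma 3

Put $n'=n-N$, $\mu=(\theta,0)$ and $Z=(Y,Y')$. Expectations in this proof include the prior. Let $s(y)=y-\mathbb E[\theta\mid Y=y]$ and $\rho(y)=y-h(y)$. Replacing $h$ by $-h$ if necessary, we may assume $|\mathbb E[\rho\cdot\nabla u]|\ge|\Gamma|$.

Define $f(y,y')=(h(y),a(y)\mathbf 1)$, where $a\ge0$ is given by

$$n'a(y)^2=n'+2s\cdot\rho-\|\rho\|^2\quad\text{if }\|y\|\le3\sqrt N,$$

and $a(y)=0$ otherwise. On that ball, $\|s\|,\|\rho\|\le4\sqrt N$. Since $48N\le n'$, the right side lies in $[0,2n']$. So $f$ is a leave-one-out map bounded by $\sqrt2$.

Let $T=\mathbb E[\varepsilon\mid Z]\cdot r$. We have

$$T=s\cdot\rho+\|Y'\|^2-a\,\mathbf 1\cdot Y',\qquad Q=\|\rho\|^2+\|Y'-a\mathbf 1\|^2.$$

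Hence, on $\{\|Y\|\le3\sqrt N\}$,

$$2T-Q=\|Y'\|^2-n'.\tag{9}$$

The complement has probability at most $e^{-N/2}$ and contributes $o(1)$ to every fixed moment below. As $\mathbb ET=n$, we get $\mathbb EQ=2n+o(1)$.

A plug-in rule has Bayes risk $n-\mathbb E[2\lambda T-\lambda^2Q]$, and

$$\mathbb E[2\lambda T-\lambda^2Q]\le\mathbb E\frac{T^2}Q=\mathbb E\Big[T-\frac Q4+\frac{(2T-Q)^2}{4Q}\Big]\le\frac n2+O(1).$$

The last step is Cauchy–Schwarz. Indeed, $\mathbb E(2T-Q)^4=O(n^2)$ by (9), and $\mathbb EQ^{-2}=O(n^{-2})$ because $Q\ge\min_x\|Y'-x\mathbf 1\|^2\sim\chi^2_{n'-1}$.

The benchmark has average total risk $n-\mathbb E[n^2/q]$, where $q=\mathbb E[Q\mid\theta]\le7n$. With $\bar q=\mathbb Eq=2n+o(1)$,

$$\mathbb E\frac{n^2}q=\frac{n^2}{\bar q}+n^2\,\mathbb E\frac{(q-\bar q)^2}{q\bar q^2}\ge\frac n2-o(1)+\frac{c\operatorname{Var}(q)}n.$$

Finally, (9), Stein's lemma and $\mathbb Eu=0$ give

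$$\mathbb E[bq]=\mathbb E[bQ]=2\mathbb E[uT]+o(1)=2\mathbb E[u\,\varepsilon\cdot r]+o(1)=2\mathbb E[\rho\cdot\nabla u]+o(1).$$

Thus $\operatorname{Var}(q)\ge(\mathbb E[bq])^2\ge\Gamma^2-o(1)$. Subtract the two risks and divide by $n$. ∎

### A.3 Proof of Lemma 4

An *encoder* is a Markov kernel from a bit $b$ to $x\in\{\pm1\}^N$. We observe $Y=x+\sqrt t\,\xi$, with $\xi$ standard normal and $t\in[1,2]$. For uniform $b$, put $u=\mathbb E[b\mid Y]$ and $F(t)=\mathbb Eu^2$, and let $I(t)$ be the mutual information of $b$ and $Y$. Relative to its marginal density $p$, the density of $Y$ given $b$ is $1+bu$.

**Step 1: a derivative formula.** Both $p$ and $up$ solve the heat equation $\partial_t=\Delta/2$. Integrating by parts,

$$F'(t)=\int\big(2u\,\partial_t(up)-u^2\partial_tp\big)=-\mathbb E\|\nabla u\|^2.$$

Differentiating the Gaussian kernel shows that the same integral equals $\mathbb E[(2bu-u^2)(\|\xi\|^2-N)]/(2t)$. So, for every encoder,

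$$\mathbb E\|\nabla u\|^2=-F'(t)\le3\sqrt N.\tag{10}$$

**Step 2: the encoders.** Let $d_j=\lceil d^{2^{1-j}}\rceil$ and $N_j=d_1\cdots d_j$, with $N_0=1$. For $1\le j\le k$,

$$N_j\asymp d^{2-2^{1-j}},\qquad d_j\sqrt{N_{j-1}}\asymp d.$$

Every encoder below first flips its input with probability $1/4$, obtaining a bit $b'$. Hence $u=\frac12\mathbb E[b'\mid Y]$ and $|u|\le1/2$. The level-0 encoder outputs $b'$. The level-$j$ encoder has two lists $\mathcal C_+,\mathcal C_-$, each of $J$ words in $\{\pm1\}^{d_j}$. It picks a uniform word from $\mathcal C_{b'}$ and passes its letters independently through the level-$(j-1)$ encoder.

We claim that the lists can be chosen so that $I_j$ and $F_j$ both fall by a fixed positive amount across a subinterval of $[1,2]$ of length $O(N_j^{-1/2})$. For $j=0$, take $[1,2]$.

Assume the claim at level $j-1$, and let $\Lambda$ be a large constant. Divide that level's interval into order $\sqrt{d_j}/\Lambda$ equal pieces. One piece $[t,t']$, of length $O(N_j^{-1/2})$, satisfies

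$$I_{j-1}(t)-I_{j-1}(t')\ge2\Lambda/\sqrt{d_j}.$$

Take $J=\lceil\exp(d_jI_{j-1}(t')+\Lambda\sqrt{d_j})\rceil$ and draw all $2J$ words independently and uniformly. For a uniform word $\beta$ with output blocks $Y^l$, let $\imath=\sum_l\log(1+\beta_lu_{j-1}(Y^l))$. Its mean is $d_jI_{j-1}$ and its variance is at most $d_j$. We use two standard bounds, valid for every $\gamma>0$.

- *Random coding* (Shannon, 1957). The expected error probability in recovering one of $2J$ random words is at most $\mathbb P(\imath\le\log(2J)+\gamma)+e^{-\gamma}$.
- *Soft covering* (Cuff, 2013). The expected total variation distance between the output law of a list of $J$ random words and that of a uniform word is at most $\mathbb P(\imath>\log J-\gamma)+e^{-\gamma/2}$.

Apply the first at $t$ and the second at $t'$, with $\gamma=\Lambda\sqrt{d_j}/2$. By Chebyshev's inequality both bounds are $O(\Lambda^{-2})$. So there are lists for which $\mathbb E|u_j|\ge1/2-O(\Lambda^{-2})$ at $t$ and $\mathbb E|u_j|=O(\Lambda^{-2})$ at $t'$. Both $F_j$ and $I_j$ are expectations of fixed, strictly increasing, Lipschitz functions of $|u_j|\in[0,1/2]$. A large enough $\Lambda$ therefore proves the claim.

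By (10) and the mean value theorem, we can now fix $t\in[1,2]$ such that, with $u=u_k$ and $N=N_k$,

$$\mathbb E\|\nabla u\|^2\gtrsim\sqrt N.\tag{11}$$

**Step 3: a leave-one-out version of the gradient.** View the encoder as a tree. Let $\beta_i$ be the input of leaf $i$, and put $w_i=u_0(y_i)=\frac12\tanh(y_i/t)$. Bayes' rule gives

$$u=\frac{\mathbb E[b\mid Y_{-i}]+w_i\mathbb E[b\beta_i\mid Y_{-i}]}{1+w_i\mathbb E[\beta_i\mid Y_{-i}]},\qquad
\frac{\partial u}{\partial w_i}=\frac{D_i}{(1+w_i\mathbb E[\beta_i\mid Y_{-i}])^2},\tag{12}$$

where $D_i=\operatorname{Cov}(b,\beta_i\mid Y_{-i})$. The last denominator lies in $[1/4,9/4]$, and $D_i$ does not depend on $y_i$.

Let $G=\sum_i(\partial u/\partial w_i)^2$. Then $G\asymp\|D\|^2$, and in particular $\|D\|^2\le6G$. Given $Y_{-i}$, the means of $u_0'(Y_i)$ and $u_0'(Y_i)^2$ lie between positive absolute constants. Hence

$$\mathbb EG\asymp\mathbb E\|D\|^2\asymp\mathbb E\|\nabla u\|^2.\tag{13}$$

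Define $G_\nu$ in the same way for the encoder rooted at each node $\nu$, so that $G_\nu=1$ at a leaf. By (10) and (13), a level-$j$ node with uniform input has $\mathbb EG_\nu=O(\sqrt{N_j})$. The same holds given its input, since the likelihood ratio is at most $3/2$.

**Step 4: the gradient is rarely large.** Suppose the children of $\nu$ have posterior means $u^l$, each computed from its own block under a uniform input. A word $\beta$ then has likelihood proportional to $\prod_l(1+\beta_lu^l)$, so

$$\Big|\frac{\partial u_\nu}{\partial u^l}\Big|=\frac12\Big|\operatorname{Cov}\Big(b',\frac{\beta_l}{1+\beta_lu^l}\,\Big|\,Y^\nu\Big)\Big|\le1.$$

By the chain rule, $G_\nu\le\Sigma_\nu$, where $\Sigma_\nu$ is the sum of $G_l$ over the children of $\nu$.

Set $S_j=d\log^{2j}d$. For a level-$j$ node, condition on the inputs of its children. The variables $\min(G_l,S_{j-1})$ are then independent, and their means sum to $O(d_j\sqrt{N_{j-1}})=O(d)$. Using $e^x\le1+2x$ on $[0,1]$ and Markov's inequality,

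$$\mathbb P\Big(\sum_l\min(G_l,S_{j-1})>S_j\Big)=O(e^{-\log^2d}).$$

Take a union bound over nodes and induct on the level. We obtain an event $\mathcal E$, of probability $1-O(Ne^{-\log^2d})$, on which $\Sigma_\nu\le S_j$ at every node of each level $j\ge1$.

Changing one coordinate affects only the nodes on one path to the root. Applying $G_\nu\le\Sigma_\nu$ along that path shows that, starting from $\mathcal E$, any such change leaves $G\le1+kS_k$.

**Step 5: the map $h$.** Let $S=6(1+kS_k)$ and

$$h_i(y)=\sqrt{N/S}\;D_i\;\mathbf 1\Big\{\sup_{y_i}\|D(y)\|^2\le S\Big\}.$$

This is a leave-one-out map. If any indicator equals one then $\|D(y)\|^2\le S$, so $\|h\|^2\le N$ everywhere. All indicators equal one on $\mathcal E$. Conditioning the $i$th term on $Y_{-i}$, and then using (11)–(13) and $\|D\|^2\le N$,

$$\mathbb E[h\cdot\nabla u]\gtrsim\sqrt{N/S}\;\mathbb E\big[\|D\|^2\mathbf 1_{\mathcal E}\big]\gtrsim N/\sqrt S.$$

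Finally, divide $Y$ by $\sqrt t$. This gives unit noise and $\theta=x/\sqrt t\in[-1,1]^N$, and multiplies $\Gamma$ by $\sqrt t\ge1$. ∎

### A.4 Proof of Lemma 5

Let $g=(\nabla V-nr)/V$. Then

$$\|g\|^2=\frac{n^2Q-2n\,r\cdot\nabla V+\|\nabla V\|^2}{V^2}.$$

As a function of $z_i$, the residual $r_i$ is affine with slope one. So Stein's lemma applies to $r_i/V$ coordinate by coordinate, with no smoothness of $f$. Together with (8) for $\log V$, it gives

$$2\mathbb E[\varepsilon\cdot g]=\mathbb E\Big[-\frac{2n^2}V+\frac{2n\,r\cdot\nabla V}{V^2}+\frac{2\Delta V}V-\frac{2\|\nabla V\|^2}{V^2}\Big].$$

The risk is $n+\mathbb E\|g\|^2+2\mathbb E[\varepsilon\cdot g]$, and the terms in $r\cdot\nabla V$ cancel. ∎

### A.5 Proof of Theorem 2

Both upper bounds follow from Theorem 6 with $\delta=(\sqrt n\log n)^{-1}$.

For the plug-in lower bound, fix $k\ge2$ and take the largest $d$ for which $N\le n/50$ in Lemma 4. Then $N\asymp n$, and Lemma 3 gives

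$$\mathfrak R_n^{\rm plug}\gtrsim n^{-1/(2-2^{1-k})}(\log n)^{-2k}.$$

The exponent tends to $-1/2$ as $k\to\infty$.

The bound $\mathfrak R_n\gtrsim1/n$ is classical, and we recall the argument. Take $f=0$. Draw $\lambda=1/(1+A)$ from a smooth density on $[1/2,1]$ that vanishes at the endpoints and has finite Fisher information, and draw $\mu\sim\mathcal N(0,AI_n)$. The total Bayes risk is

$$n\mathbb E[1-\lambda]+\mathbb E\big[\operatorname{Var}(\lambda\mid Z)\|Z\|^2\big].$$

By Jensen's inequality, the first term is at least the average benchmark risk. The Fisher information for $\lambda$ is at most $2n$, so the van Trees inequality gives $\mathbb E\operatorname{Var}(\lambda\mid Z)\gtrsim1/n$. Since $\|Z\|^2\ge n/2$ except with exponentially small probability, the second term is bounded away from zero. Estimators may be projected onto $\{\|\mu\|^2\le2n\}$, and the prior mass outside this ball is exponentially small, so restricting to it changes the bound by $o(1)$. ∎

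## Appendix B. Proof of Theorem 6

Write $V=V_\delta$, $\lambda=n/V$ and $\ell=\log(V/v)$. By (5) and (6), $V$ is regular, and $V$, $1/V$ and $\|\nabla V\|$ are bounded by fixed polynomials in $n$ and $\|z\|$.

The event $\mathcal G=\{|W|\le\sqrt n(\log n)^{3/4}\}$ fails with probability smaller than every power of $n$. Its complement therefore contributes $o(1)$ to each bound below. On $\mathcal G$ we have $\delta|W|=o(1)$ and $V=O(n)$, so that $2\delta n\lambda\ge1$ for large $n$.

Since $\Delta\lambda=-n\Delta V/V^2+2\lambda\|\nabla\ell\|^2$, equation (6) gives

$$\lambda^2Q_+=n\lambda+\delta n\Delta\lambda-2\delta n\lambda\|\nabla\ell\|^2.$$

By (8), it follows that

$$\mathbb E[\lambda^2Q-2n\lambda]\le-\frac{n^2}v\mathbb E[e^{-\ell}(1-\delta W)]-2\delta n\,\mathbb E[\lambda\|\nabla\ell\|^2].$$

Taking expectations in (6) shows that $\mathbb E[e^\ell(1-\delta W)]=1$. Hence

$$\mathbb E[e^{-\ell}(1-\delta W)]=1+\mathbb E[(e^\ell+e^{-\ell}-2)(1-\delta W)].$$

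As $e^\ell+e^{-\ell}-2\ge\ell^2$, we obtain

$$\mathbb E[\lambda^2Q-2n\lambda]\le-\frac n{1+R}-(1-o(1))\frac{n^2}v\mathbb E\ell^2-2\delta n\,\mathbb E[\lambda\|\nabla\ell\|^2]+o(1).\tag{14}$$

*With the correction.* By (4), the risk minus $n$ equals the left side of (14) plus $\mathbb E[\|\nabla\ell\|^2+2\Delta\ell]$. The gradient term is absorbed because $2\delta n\lambda\ge1$ on $\mathcal G$. Also $2\mathbb E\Delta\ell=2\mathbb E[W\ell]\le2\sqrt{2n\,\mathbb E\ell^2}$. Therefore

$$nL\le\sup_{x\ge0}\Big\{2\sqrt{2n}\,x-(1-o(1))\frac{n^2}vx^2\Big\}+o(1)=2(1+R)+o(1).$$

*Without the correction.* By Stein's lemma, the term added to the left side of (14) is now $2\mathbb E[\lambda r\cdot\nabla\ell]$. We have

$$2\lambda r\cdot\nabla\ell\le2\delta n\lambda\|\nabla\ell\|^2+\frac{Q}{2\delta V},\qquad \frac QV\le1-\delta\frac{\Delta V}V\le1-\delta\Delta\ell.$$

The gradient term cancels against (14), leaving $1/(2\delta)-\mathbb E[W\ell]/2$. The second of these terms is absorbed as before, at cost $O(1)$. ∎

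## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 7

We use the method of sub- and supersolutions. Write (7) as $-\Delta V=H(z,V)$, where $H(z,x)=\frac{n^2}2(Q_+(z)/x-1)$. The constant $1/n$ is a subsolution because $Q_+\ge1/n$. The function

$$U(z)=4\|z\|^2+4nM^2+2/n$$

is a supersolution. Indeed, $U\ge2Q_+$, so $H(z,U)\le-n^2/4\le-8n=-\Delta U$ when $n\ge32$.

On a ball, choose $\kappa>0$ so that $x\mapsto\kappa x+H(z,x)$ is increasing on $[1/n,\infty)$ for all $z$ in the ball. Starting from $V_0=1/n$, solve the linear Dirichlet problems

$$(\kappa-\Delta)V_{j+1}=\kappa V_j+H(z,V_j),\qquad V_{j+1}=1/n\text{ on the boundary}.$$

By the weak maximum principle, the iterates increase and stay below every supersolution that is at least $1/n$. Their limit solves (7) on the ball. The same comparison shows that these limits increase with the radius.

By dominated convergence, they tend to a distributional solution on $\mathbb R^n$ with $1/n\le V\le U$. It lies below every other regular solution that is at least $1/n$.

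By (7), $\Delta V$ is locally bounded and grows polynomially. Interior $W^{2,p}$ estimates on unit balls (Gilbarg and Trudinger, 2001, Theorem 9.11, applied to mollifications) and Sobolev embedding show that $V$ is regular. Substituting (7) into (4) gives

$$\mathbb E\|\hat\mu^{\rm LOO}-\mu\|^2=n-\mathbb E\Big[\frac{n^2}V+\frac{n+\|\nabla V\|^2}{V^2}\Big].\qquad∎$$

### C.2 Proof of Theorem 8

By Theorem 7, $nL\le n^2/v-\mathbb E[n^2/V]+1/n$. Equation (7) gives

$$n^2(V-Q_+)=2V\Delta V\le\Delta(V^2).$$

Taking expectations and using (8), we get $n^2\mathbb E[V-v]\le\mathbb E[(V^2-v^2)W]$. Therefore

$$\frac{n^2}v-\mathbb E\frac{n^2}V=\frac{n^2}{v^2}\mathbb E\Big[V-v-\frac{(V-v)^2}V\Big]\le\frac{\mathbb E\Psi}{v^2},$$

where

$$\Psi=(V-v)(V+v)W-\frac{n^2(V-v)^2}V.$$

Completing the square gives $\Psi\le V(V+v)^2W^2/(4n^2)$. Moreover, $\Psi>0$ forces

$$|V-v|\le\frac{V(V+v)|W|}{n^2}\le\zeta:=\frac{U(U+v)|W|}{n^2}.$$

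In every case, then, $\Psi\le(v+\zeta)^3W^2/n^2$. It follows that

$$\frac{\mathbb E\Psi}{v^2}\le\frac{2v}n+\frac3{n^2}\mathbb E\big[\zeta(1+\zeta/v)^2W^2\big].$$

For each fixed $p$ we have $\|U(Z)\|_{L^p}\lesssim nB$ and $\|W\|_{L^p}\lesssim\sqrt n$. Also $n\le v\lesssim nB$, so $\|\zeta\|_{L^p}\lesssim B^2\sqrt n$. By Hölder's inequality the last term is $O(B^6/\sqrt n)$. Since $2v/n=2(1+R)+2/n^2$, the theorem follows. ∎

### C.3 Proof of Corollary 9

Apply Theorem 8 conditionally on the covariates, the means and the learner's seed. The moment assumption gives $\mathbb EB^6=O(1)$, and $\mathbb ER=\bar R$ because the units are i.i.d. The first claim follows from the concavity of $x\mapsto x/(1+x)$.

Under (1), $\bar R=A+\mathbb E(\hat m_{n-1}(X_n)-m(X_n))^2$ and the Bayes risk is $A/(1+A)$. Bounding $x/(1+x)$ by its tangent at $A$ gives the second claim. ∎
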